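\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\LCP}{\operatorname{LCP}}

\begin{document}

\title{The Complexity of Mathematical Programs with Equilibrium Constraints and One Degree of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel selection of one hyperparameter leads to a mathematical program with equilibrium constraints (MPEC) that has affine data, $m$ complementarity pairs and $m+1$ variables. Smoothing methods for such programs have a convergence theory, but it does not say how hard their limit points are to compute. In this paper, we determine this complexity. Given a feasible point satisfying MPEC-LICQ, finding a C-stationary point or detecting unboundedness is complete for PPADS$\,\cap\,$PLS. On regular instances, so is finding an accurate approximate KKT point of the Fischer--Burmeister subproblem. The proof shows that the feasible sets of these programs realize every succinctly described family of paths with a potential. It also yields a complete problem for the class UEOPL: given $M$ and $q$, solve the linear complementarity problem $\LCP(q,M)$, or find two solutions for one right-hand side within distance $1/2$ of the segment from $\one$ to $q$. With $2$ in place of $1/2$, this is the P-matrix LCP. To our knowledge, these are the first complete problems for either class whose input contains no circuit.
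\end{abstract}

\section{Introduction}

Many hyperparameter selection problems are solved by replacing the training problem with its optimality conditions. For one hyperparameter and piecewise linear losses, the result is a mathematical program with equilibrium constraints (MPEC) with affine data and one more variable than complementarity pairs. Under the usual constraint qualification, its feasible set is a union of polygonal curves, and algorithms look for a stationary point on them. We review first these algorithms and then the relevant complexity theory.

Bennett et al.\ \cite{Bennett} formulated cross-validation as an MPEC. Li et al.\ \cite{LLZ} studied the model with one hyperparameter for support vector classification (SVC), using the relaxation of Scholtes \cite{Scholtes}. Smoothing methods for MPEC go back to Facchinei et al.\ \cite{FJQ}. Recently, Wang, Li and Zhang \cite{WLZ} singled out the affine MPEC with $m$ pairs and $m+1$ variables and proposed a smoothing damped Newton method for it. They proved that its accumulation points are C-stationary under linear independence conditions. For SVC, they also obtained quadratic convergence in the subproblems under a second order condition. As for global optimization, Sugishita and Carvalho \cite{SC} showed that bilevel linear programming is NP-hard with one upper-level variable, although a local solution can then be found in polynomial time.

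Stationary points call for the classes of total search problems, such as PLS \cite{JPY}, PPAD and PPADS \cite{Pap}. Fearnley et al.\ \cite{GD} proved that finding an approximate KKT point of a smooth function on a polytope is complete for CLS $=$ PPAD$\,\cap\,$PLS. Complete problems for CLS without a circuit in the input followed, from congestion games \cite{BR} and quadratic programming \cite{QP}. Just above CLS lies SOPL \cite{GKRS}, which G\"o\"os et al.\ \cite{Collapse} identified with PPADS$\,\cap\,$PLS. Just below it lies UEOPL, introduced by Fearnley et al.\ \cite{FGMS} for problems with unique solutions. They proved that a discrete contraction problem, given by circuits, is complete for UEOPL. They also placed the P-matrix linear complementarity problem (LCP) in UEOPL and conjectured that it is complete. The inclusions UEOPL $\subseteq$ CLS $\subseteq$ SOPL $\subseteq$ PLS are all strict in the black-box model \cite{Sep}.

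Two points emerge from this literature. (i) The convergence theory of smoothing does not bound the work needed to get near a stationary point. (ii) The complete problems that we know of for SOPL and UEOPL all have a circuit in their input, so neither class has been matched with a standard model of mathematical programming.

It is therefore natural to ask whether one degree of freedom, together with the regularity conditions of \cite{WLZ}, makes an MPEC efficiently solvable. We answer this in three steps. Firstly, we show that finding a stationary point of such an MPEC is complete for PPADS$\,\cap\,$PLS (Theorems \ref{thm_main} and \ref{thm_total}). Unless the classes collapse, it is thus harder than finding a KKT point of a nonconvex quadratic program on a polytope, and easier than general local search. Secondly, we prove that the LCP is UEOPL-complete when uniqueness of the solution is required near one segment of right-hand sides (Theorem \ref{thm_lcp}). The P-matrix property requires it for all right-hand sides. Finally, we transfer the first result to the smoothed subproblem, and show that a hardness result persists when that subproblem has a unique KKT point satisfying the second order sufficient condition.

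The remaining sections are arranged as follows. In Section 2, we state the search problems. In Section 3, we derive the upper bounds from a pivoting method. In Section 4, we construct MPECs with prescribed feasible sets. In Section 5, we prove the completeness theorems. In Section 6, we treat the smoothed subproblem. Section 7 contains our conclusions.

\vskip 2mm
\noindent{\bf Notations.} Norms and distances refer to the maximum norm, $\one$ is the all-ones vector, and $[z]_+=\max\{0,z\}$. Inputs and outputs of algorithms are rational. We write $L$ for the bit size of an instance before any perturbation or smoothing. The letter $K$ denotes a number $2^{p(L)}$, where $p$ is a fixed polynomial that may change from line to line.

\section{MPEC with One Degree of Freedom: Three Search Problems}

We consider the problem
\begin{equation}\label{mpec}\tag{MPEC}
\min_{v\in\R^{m+1}} f(v)\quad\hbox{s.t.}\quad 0\le G(v)\perp H(v)\ge0,
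\end{equation}
where $f:\R^{m+1}\to\R$ and $G,H:\R^{m+1}\to\R^m$ are affine. The components of $G$ and $H$ are the \emph{constraint functions}. Such a function is \emph{active} where it vanishes, and the pair $i$ is \emph{biactive} where $G_i=H_i=0$.

\begin{definition}[\cite{SS}]
A feasible point $v$ satisfies MPEC-LICQ if the gradients of the active functions are linearly independent. It is C-stationary if there are $\gamma,\nu\in\R^m$ with
\[
\nabla f=\sum_{i=1}^m(\gamma_i\nabla G_i+\nu_i\nabla H_i),\qquad
\gamma_iG_i(v)=\nu_iH_i(v)=0,\quad \gamma_i\nu_i\ge0\quad\hbox{for all }i.
\]
It is M-stationary if, in addition, $\gamma_i$ and $\nu_i$ are never both negative.
\end{definition}

We call an instance \emph{regular} if MPEC-LICQ holds at every feasible point and $f$ is bounded below on the feasible set. Given a regular instance and a feasible point $v^0$, we study three tasks.
\begin{itemize}
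\item[(T1)] Find a C-stationary point.
\item[(T2)] Find a C-stationary point, or a feasible $v\ne v^0$ with $f(v)=f(v^0)$.
\item[(T3)] Find a C-stationary point, or two distinct feasible points with equal objective values.
\end{itemize}
Here regularity is a promise. Section 5 also gives complete problems that involve no promise. We will compare the tasks with three problems on graphs.

\begin{definition}
A \emph{potential graph} has a vertex set $U\subseteq\{0,1\}^n$, mutually inverse partial maps $S$ (successor) and $P$ (predecessor) on $U$, a potential $V:U\to\mathbb Z_{\ge0}$ with $V(S(u))>V(u)$, and a start vertex $u^*$ with $V(u^*)=0$. The set $U$ and the maps are given by Boolean circuits. A \emph{sink} has no successor, a \emph{source} has no predecessor, and a \emph{line} is a maximal path. An \emph{overlap} is a pair of distinct vertices $u,w$, neither a sink, with $V(u)\le V(w)<V(S(u))$.
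\end{definition}

The problem \textsc{Sink} asks for a sink. The problem \textsc{End} also accepts a source other than $u^*$, and \textsc{Unique} also accepts an overlap in addition to these. The total search problems that reduce to them in polynomial time form the classes SOPL, EOPL and UEOPL, respectively \cite{FGMS,Collapse}. As usual, the conditions on $S,P,V$ are enforced by deleting the edges that violate them. By \cite[Theorems 1 and 2]{Collapse} and \cite{GD},
\[
\mathrm{SOPL}=\mathrm{PPADS}\cap\mathrm{PLS},\qquad \mathrm{EOPL}=\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}.
\]
The \emph{single-line problem} is \textsc{Sink} under the promise that there is only one line. It is the promise version of \textsc{Unique}, and it is hard under cryptographic assumptions on indistinguishability obfuscation \cite{BPR,HY}.

Two standard facts about rational linear systems will be used throughout.

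\begin{lemma}\label{lem_round}
If $v$ violates a system of linear equations and inequalities of size polynomial in $L$ by at most $\eta\le1/K$, then the system has a solution within distance $K\eta$ of $v$. For rational $v$, such a solution can be computed in polynomial time.
\end{lemma}

\begin{proof}
The least possible violation is the value of a linear program. It has polynomial size, so it is zero. The distance estimate is Hoffman's bound, whose constant is bounded in terms of subdeterminants \cite[Chapter 10]{Schrijver}. A nearest solution is found by linear programming.
\end{proof}

\begin{lemma}\label{lem_pert}
List the constraint functions as $g_1,\dots,g_{2m}$, and let $0<\eta\le1/K$. After each $g_j$ is replaced by $g_j+\eta^j$, MPEC-LICQ holds at every feasible point. If $\nabla G_1,\dots,\nabla G_m$ are independent, it suffices to perturb $H$.
\end{lemma}

\begin{proof}
Otherwise some functions that are active at a common point satisfy a nontrivial relation $\sum c_j\nabla g_j=0$, with coefficients of polynomial size. Then $\sum c_jg_j(0)+\sum' c_j\eta^j=0$, where $\sum'$ runs over the perturbed functions. In both cases some $c_j$ in $\sum'$ is nonzero. But a nonzero polynomial of polynomial size has no root in $(0,1/K]$.
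\end{proof}

\section{Solution Method}

In this section, we solve \eqref{mpec} by walking along its feasible set, and we express the walk as a potential graph. The argument adapts the analysis of Lemke's method \cite{Lemke} in \cite{FGMS}. The feasible set is the union of the \emph{branches}
\[
\Omega_\sigma=\{v\mid G_i(v)=0\le H_i(v)\ (i\in\sigma),\ \ H_i(v)=0\le G_i(v)\ (i\notin\sigma)\},\quad\sigma\subseteq\{1,\dots,m\}.
\]
The next lemma is an elementary case of the critical point theory in \cite{JRS}.

\begin{lemma}\label{lem_curve}
Let MPEC-LICQ hold at every feasible point. Then every nonempty branch is one-dimensional. Its relative interior points have no biactive pair and lie on no other branch. Each endpoint has one biactive pair and is an endpoint of exactly one other branch. A feasible point is C-stationary if and only if $f$ is not strictly monotone along the feasible curve in any neighborhood of it. At a local minimizer, the multipliers of a biactive pair are nonnegative.
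\end{lemma}

\begin{proof}
At most $m+1$ functions are active, so at most one pair is biactive. If there is none, the feasible set is locally the straight line on which the $m$ active functions vanish. Multipliers then exist exactly when $f$ is constant on this line. If the pair $i$ is biactive, the active functions form an affine coordinate system. Locally, the feasible set is the union of the nonnegative $G_i$-axis and the nonnegative $H_i$-axis. The slopes of $f$ along these axes are the unique multipliers $\gamma_i$ and $\nu_i$. Strict monotonicity means $\gamma_i\nu_i<0$, and local minimality means $\gamma_i,\nu_i\ge0$.
\end{proof}

In particular, local minimality can be tested in polynomial time, and we obtain Algorithm \ref{algo}.

\begin{algorithm}[htbp]
\caption{Branch Following for \eqref{mpec}}\label{algo}
\begin{algorithmic}[1]
\State Set $v:=v^0$.
\While{$f$ decreases from $v$ along a branch $\Omega_\sigma\ni v$}
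\State If $f$ is unbounded below on $\Omega_\sigma$, return $\sigma$.
\State Let $v$ be the minimizer of $f$ on $\Omega_\sigma$.
\EndWhile
\State \textbf{Return} the local minimizer $v$.
\end{algorithmic}
\end{algorithm}

Each step of this method can be reversed, which leads to the following theorem.

\begin{theorem}\label{thm_upper}
Let MPEC-LICQ hold at every feasible point, and let $v^0$ be feasible but not a local minimizer. One can construct in polynomial time a potential graph in which
\begin{itemize}
\item[(i)] a sink yields a local minimizer, or a branch on which $f$ is unbounded below;
\item[(ii)] a source other than the start vertex yields a solution of (T2);
\item[(iii)] an overlap yields a solution of (T3).
\end{itemize}
\end{theorem}

\begin{proof}
The vertices are those $\sigma$ for which $f$ is nonconstant on $\Omega_\sigma$ and takes a value below $f(v^0)$ there. We set $S(\sigma)=\sigma'$ if $f$ has a minimizer on $\Omega_\sigma$ and strictly decreases from it along the other branch $\Omega_{\sigma'}$. This point is then the maximizer of $f$ on $\Omega_{\sigma'}$. Hence predecessors are unique, and both $S$ and $P$ are computable by linear programming.

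Let $a(\sigma)=\min\{f(v^0),\sup_{\Omega_\sigma}f\}$. These numbers have polynomial size and strictly decrease along edges. For large $K$, the potential $V(\sigma)=\lfloor K(f(v^0)-a(\sigma))\rfloor$ is therefore a strictly decreasing function of $a(\sigma)$. The start vertex is a branch along which $f$ decreases from $v^0$.

Statement (i) is immediate. For (ii), let $\sigma$ be another source. If $a(\sigma)<f(v^0)$, then $f$ has a maximizer on $\Omega_\sigma$. It does not increase from there along the other branch, since that branch would be a predecessor. So the maximizer is C-stationary. If $a(\sigma)=f(v^0)$, then $\Omega_\sigma$ contains a point $v$ with $f(v)=f(v^0)$. Either $v\ne v^0$, or $f$ decreases from $v^0$ along two branches and $v^0$ is C-stationary.

For (iii), an overlap $\sigma,\tilde\sigma$ satisfies $a(\sigma)\ge a(\tilde\sigma)>a(S(\sigma))=\min_{\Omega_\sigma}f$. Every value slightly below $a(\tilde\sigma)$ is then attained in the relative interiors of both branches, which are disjoint.
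\end{proof}

\section{Feasible Sets of \eqref{mpec} and Potential Graphs}

We now prove the converse: every potential graph can be realized as a feasible set. No additional feasible points may appear, and the realization must survive the perturbation in Lemma \ref{lem_pert}.

We first subdivide the edges. A vertex $u$ with a successor is replaced by the path of vertices $(u,k)$, $V(u)\le k<V(S(u))$, and a sink $u$ is replaced by $(u,V(u))$. We call $k$ the \emph{level}. Lines, sources and sinks are preserved, and two distinct vertices on one level yield a sink or an overlap of the original graph. From now on, therefore, the potential is a level $\ell:U\to\{0,\dots,N\}$ that grows by one along each edge. By adding a bit we ensure that the zero string is not a vertex. We write $S(u)=0$ for a sink and $P(u)=0$ for a source.

\subsection{A network with two registers}

A \emph{network} is a sequence of gates $y_j=[z_j]_+$, where the \emph{argument} $z_j$ is affine in the inputs and the earlier gates. We implement $|z|$ as $[z]_++[-z]_+$, and truncation to $[0,1]$ as $\cl(z)=[1-[1-z]_+]_+$. Boolean circuits are implemented by $1-z$ and $[z+z'-1]_+$, which keep values in $[0,1]$.

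Our network has as inputs a time $t$ and two registers $x=(x^0,x^1)\in\R^n\times\R^n$. While one register stores a vertex $u$, the other moves from $P(u)$ to $S(u)$. Then they exchange roles. Storing two vertices side by side is an idea from lower bounds for Brouwer fixed points \cite{HPV,Rub}, and robustness to perturbed gates is also central in \cite{QP}.

The network has one block for each $e\in\{0,1\}$. Block $e$ first computes
\[
\rho^e_i=\cl(5x^e_i-2),\qquad \beta_e=\sum_{i=1}^n\bigl[9-30|x^e_i-\tfrac12|\bigr]_+ .
\]
It feeds $\rho^e$ into Boolean circuits, obtaining $\chi_e\in[0,1]$, $S^e,P^e\in[0,1]^n$ and a number $\ell_e$. If $\rho^e$ is a vertex $u$ with $\ell(u)\equiv e\pmod 2$, these equal $0$, $S(u)$, $P(u)$ and $\ell(u)$. For every other binary $\rho^e$, we have $\chi_e=1$. With $\mu(\tau)=\cl(2\tau+\frac12)$, the block then computes, componentwise,
\begin{gather*}
\kappa_e=\tfrac52-4|t-\ell_e|-\beta_e-3\chi_e,\qquad d_e=[1-\kappa_e]_+,\qquad \mu_e=\mu(t-\ell_e),\\
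\omega_e=[1-d_e]_+,\qquad A^e=[\rho^e-d_e]_+,\qquad
B^e=\bigl[[P^e-\mu_e]_++[S^e+\mu_e-1]_+-d_e\bigr]_+ .
\end{gather*}
Its \emph{output gates} are $A^e$, $B^e$ and the \emph{weight} $\omega_e$. Finally, we set
\[
\Psi(t,x)=(A^0+B^1,\ A^1+B^0),\qquad h(t,x)=\omega_0+\omega_1-\tfrac9{10}.
\]
The following facts are read off from these formulas.
\begin{itemize}
\item[(F1)] If $\kappa_e\le0$, the output gates of block $e$ vanish. If $\kappa_e\le-\frac12$, their arguments are at most $-\frac12$.
\item[(F2)] If $\beta_e<3$, every $x^e_i$ lies outside $[0.3,0.7]$, and $\rho^e$ is the binary rounding of $x^e$. If $x^e$ is within $\frac16$ of a binary vector, then $\beta_e=0$.
\item[(F3)] If $\kappa_e>0$, then $\beta_e<3$, and $\rho^e$ is a vertex $u$ with $\ell(u)\equiv e\pmod2$ and $|t-\ell(u)|<\frac58$. We say that the block \emph{holds} $u$. In this case $A^e=\omega_eu$. If moreover $\omega_e=1$ or $\mu_e\in\{0,1\}$, then $B^e=\omega_e((1-\mu_e)P(u)+\mu_eS(u))$.
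\end{itemize}

Let $\omega(\tau)=\cl(\frac52-4|\tau|)$, and note that $\omega(\tau)+\omega(\tau-1)=1$ on $[0,1]$. For a line $\Lambda=(u_j,\dots,u_k)$, indexed by level, define
\[
J_\Lambda=[j-\tfrac5{12},\,k+\tfrac5{12}],\qquad \theta(t)=\sum_{i=j}^k\omega(t-i).
\]
The function $\theta$ equals $1$ on $[j-\frac38,k+\frac38]$ and falls at rate $4$ towards the ends of $J_\Lambda$, where it equals $\frac56$. It equals $\frac9{10}$ at $j-\frac25$ and $k+\frac25$. For $t\in J_\Lambda$, let $i\in\{j,\dots,k\}$ be nearest to $t$, put $\tau=t-i$ and $e=i\bmod2$, and define
\begin{equation}\label{eq_curve}
x^e_\Lambda(t)=\theta(t)u_i,\qquad x^{1-e}_\Lambda(t)=(1-\mu(\tau))P(u_i)+\mu(\tau)S(u_i).
\end{equation}
The two definitions at a half-integer agree, and $x_\Lambda$ is $4$-Lipschitz.

\begin{lemma}\label{lem_in}
At a point $(t,x_\Lambda(t))$ with $t\in J_\Lambda$, the following hold.
\begin{itemize}
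\item[(i)] $\Psi=x_\Lambda(t)$ and $h=\theta(t)-\frac9{10}$.
\item[(ii)] A block of positive weight holds a vertex of $\Lambda$, and its register is within $\frac16$ of that vertex.
\item[(iii)] Every path in the network from $x$ to an output gate contains a gate whose argument is at most $-\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the notation of \eqref{eq_curve}. The register $x^e$ is within $\frac16$ of $u_i$, so block $e$ holds $u_i$ with weight $\omega(\tau)$.

Suppose that $|\tau|\le\frac14$. We claim that $\kappa_{1-e}\le-\frac12$. This is clear if $\beta_{1-e}\ge3$. Otherwise $\rho^{1-e}$ equals $P(u_i)$ or $S(u_i)$ by (F2). It is then either zero, so that $\chi_{1-e}=1$, or a vertex whose level differs from $t$ by at least $\frac34$. The claim follows. As $\omega(\tau)=1$, (F1) and (F3) give (i) and (ii).

Suppose that $\tau>\frac14$; the case $\tau<-\frac14$ is symmetric. Then $x^{1-e}=S(u_i)$. If this is zero, block $1-e$ contributes nothing and $\theta(t)=\omega(\tau)$. Otherwise it has weight $1-\omega(\tau)$ and $\mu_{1-e}=0$. Both blocks then contribute the pair $(u_i,u_{i+1})$, multiplied by their weights. Again (i) and (ii) follow.

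In all cases, each block has $\kappa\le-\frac12$ or has its register within $\frac16$ of a binary vector. For a block of the first kind, (iii) is (F1). In a block of the second kind, each summand of $\beta$, and one of the two gates defining each $\rho_i$, has argument at most $-1$.
\end{proof}

Next we show that the inequality $h\ge0$ excludes all other fixed points.

\begin{lemma}\label{lem_out}
If $x=\Psi(t,x)$ and $h(t,x)\ge0$, then there is a line $\Lambda=(u_j,\dots,u_k)$ such that $t\in[j-\frac25,k+\frac25]$ and $x=x_\Lambda(t)$.
\end{lemma}

\begin{proof}
Suppose first that both blocks hold vertices, say $u$ and $w$, with weights $\alpha$ and $\alpha'$. Their levels have different parities and are within $\frac58$ of $t$. We may thus assume that $\ell(w)=\ell(u)+1$ and $\tau=t-\ell(u)\in(\frac38,\frac58)$. Since $\alpha\le\omega(\tau)$ and $\alpha'\le\omega(\tau-1)$, we have $0.9\le\alpha+\alpha'\le1$. By (F3), the two registers are
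\[
\alpha u+\alpha'P(w)\qquad\hbox{and}\qquad\alpha S(u)+\alpha'w .
\]
Let $\alpha\ge\alpha'$, the other case being symmetric. If $S(u)_i\ne w_i$, then entry $i$ of the second register is $\alpha\ge0.45$ when $w_i=0$, and $\alpha'\le0.5$ when $w_i=1$. Both contradict (F2). Hence $S(u)=w$ and $P(w)=u$. The registers are therefore within $0.1$ of $u$ and $w$, so $\beta_0=\beta_1=0$. This gives $\alpha+\alpha'=\omega(\tau)+\omega(\tau-1)=1$, and $x=x_\Lambda(t)$ for the line through $u$.

Otherwise exactly one block holds a vertex $u$, with weight $\alpha\ge0.9$. Its register is $\alpha u$, so its $\beta$ vanishes and $\alpha=\omega(\tau)$, where $\tau=t-\ell(u)$. In particular $|\tau|\le\frac25$. If $\alpha=1$, then (F3) gives $x=x_\Lambda(t)$. If $\alpha<1$, we may assume by symmetry that $\tau>\frac38$, and the other register is $\alpha S(u)$. Were $S(u)$ nonzero, the other block would hold it. So $u$ is a sink, and again $x=x_\Lambda(t)$.
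\end{proof}

\subsection{The complementarity system}

We take the variables $v=(t,x,y,s,s_0)$, where $y$ lists the gates. The arguments $z$, and the maps $\Psi$ and $h$, are affine functions of $(t,x,y)$. Define
\begin{equation}\label{eq_GH}
G(v)=(x,\ y,\ s,\ s_0),\qquad H(v)=(x-\Psi,\ y-z,\ h,\ t).
\end{equation}
There is one more variable than there are pairs. As in the SVC model of \cite{WLZ}, $G$ lists all variables except the first. For $\pi=(\pi_x,\pi_y,\pi_s,\pi_0)$, let
\[
\Gamma(\pi)=\{v\mid0\le G(v)\perp H(v)+\pi\ge0\}.
\]
Lemmas \ref{lem_in} and \ref{lem_out} lead to the following description of this set.

\begin{theorem}\label{thm_real}
The system \eqref{eq_GH} and a rational $\delta_0\in(0,0.01)$ can be computed in polynomial time so that the following hold whenever $\|\pi\|\le\delta_0$.
\begin{itemize}
\item[(i)] $\Gamma(\pi)$ is a disjoint union of polygonal curves $\Gamma_\Lambda$, one for each line $\Lambda=(u_j,\dots,u_k)$. Each consists of an arc with $s=s_0=0$, parametrized by $t\in[t^-,t^+]$, and a ray at each end of the arc.
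\item[(ii)] We have $|t^+-(k+\frac25)|\le0.01$. If $j=0$, then $t^-=-\pi_0$, and otherwise $|t^--(j-\frac25)|\le0.01$. Along each ray one variable increases and the others are constant. This variable is $s_0$ for the ray at $t^-$ when $j=0$, and $s$ in all other cases.
\item[(iii)] From a point of $\Gamma_\Lambda$, one can compute in polynomial time a vertex $u\in\Lambda$ with $|t-\ell(u)|<\frac58$. For rational $\pi$, one can also compute the $s_0$-ray of the line through $u^*$.
\end{itemize}
\end{theorem}

\begin{proof}
The pairs for $y$ say that $y=[z-\pi_y]_+$. They determine $y$ from $(t,x)$ by evaluating a network with shifted arguments. Let $\Psi^\pi(t,x)$ and $h^\pi(t,x)$ be the resulting values of $[\Psi-\pi_x]_+$ and $h+\pi_s$. The other pairs read
\begin{equation}\label{eq_red}
x=\Psi^\pi(t,x),\qquad0\le s\perp h^\pi(t,x)\ge0,\qquad0\le s_0\perp t+\pi_0\ge0 .
\end{equation}
Since $\Psi\ge0$, the map $\Psi^\pi$ coincides with $\Psi$ for $\pi=0$. Fix $K\ge1$ so that $\Psi^\pi$, $h^\pi$ and all shifted arguments are $K$-Lipschitz in $(t,x,\pi)$, and so that Lemma \ref{lem_round} applies to the branches of $\Gamma(0)$. Put $r=1/(100K)$ and $\delta_0=r/(5K)$, and define the tubes
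\[
T_\Lambda=\{(t,x)\mid t\in J_\Lambda,\ \|x-x_\Lambda(t)\|\le r\}.
\]
By Lemma \ref{lem_round}, each point of $\Gamma(\pi)$ is within $r/5$ of $\Gamma(0)$. By Lemma \ref{lem_out} and the Lipschitz bound on $x_\Lambda$, its part $(t,x)$ lies in a tube.

In $T_\Lambda$, each shifted argument is within $0.01$ of its unperturbed value at $(t,x_\Lambda(t))$. The gates in Lemma \ref{lem_in}(iii) therefore remain zero. Consequently, for fixed $t$, the output gates do not depend on $x$ within the tube.

This has two consequences. First, we may evaluate the unperturbed network at a point of $T_\Lambda$ and round a register of positive weight. By Lemma \ref{lem_in}(ii) and (F3), the result is a vertex $u\in\Lambda$ with $|t-\ell(u)|<\frac58$. In particular, the tubes are disjoint. Second, for each $t\in J_\Lambda$, the first equation in \eqref{eq_red} has exactly one solution in the tube, namely
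\[
x=\Psi^\pi(t,x_\Lambda(t)).
\]
Indeed, this point is within $K\delta_0\le r$ of $x_\Lambda(t)$. It is continuous and piecewise affine in $t$.

It remains to determine the sign of $h^\pi(t,x_\Lambda(t))$, which is within $0.01$ of $\theta(t)-0.9$. Outside the two windows of radius $0.01$ around $j-\frac25$ and $k+\frac25$, we have $|\theta(t)-0.9|\ge0.04$, so the signs agree. Inside a window, the weight of the block with zero register remains zero. In the other block, $\rho^e$ and $\beta_e$ are constant, and hence so are $\ell_e$ and $\chi_e$. Without perturbation, the arguments of the gates for $|t-\ell_e|$, $d_e$ and $\omega_e$ have absolute value at least $0.06$ there, so they keep their signs. Thus $h^\pi$ is affine on the window, with slope $4$ or $-4$, and has exactly one zero in it.

It follows that $h^\pi$ is positive between these two zeros and negative beyond them. The inequality $t+\pi_0\ge0$ cuts this interval only when $j=0$, at a point where $h^\pi>0$. By \eqref{eq_red}, $s$ can be positive only where $h^\pi=0$, and $s_0$ only where $t=-\pi_0$. There they take arbitrary nonnegative values. This proves (i) and (ii). The $s_0$-ray of the line through $u^*$ is obtained by evaluating the perturbed network at $t=-\pi_0$, which completes (iii).
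\end{proof}

\section{Complexity of Solving \eqref{mpec} and the LCP}

In this section, we combine Theorems \ref{thm_upper} and \ref{thm_real}. Note that the vertex in Theorem \ref{thm_real}(iii) is the source of $\Lambda$ when $t=t^-$, and its sink when $t=t^+$.

\begin{lemma}\label{lem_dec}
Let $\|\pi\|\le\delta_0$. A point of $\Gamma(\pi)$ with $s>0$ yields a solution of \textsc{End}. Two distinct points of $\Gamma(\pi)$ with $s=0$ and the same value of $t-s_0$ yield a solution of \textsc{Unique}, and a solution of \textsc{End} if that value is $-1$.
\end{lemma}

\begin{proof}
A point with $s>0$ gives a sink or a source of positive level. Now consider two points as stated. By the last pair in \eqref{eq_red}, the value $t-s_0$ determines both $t$ and $s_0$. So the points lie on different curves. They give vertices $u,w$ on different lines, and we may assume $0\le\ell(w)-\ell(u)\le1$. Either $u$ is a sink, or one of $u$ and $S(u)$ is a vertex other than $w$ on the level of $w$. If $t-s_0=-1$, then $t=-\pi_0$. Both vertices are then sources, and one of them differs from $u^*$.
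\end{proof}

\subsection{Stationary points}

\begin{theorem}\label{thm_main}
For regular instances of \eqref{mpec} with a given feasible point,
\begin{itemize}
\item[(i)] (T1) is complete for $\mathrm{PPADS}\cap\mathrm{PLS}$, and so is finding a local minimizer;
\item[(ii)] (T2) is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$;
\item[(iii)] (T3) is complete for $\mathrm{UEOPL}$.
\end{itemize}
Moreover, the single-line problem reduces to (T1) on instances with a connected feasible set and exactly one C-stationary point.
\end{theorem}

\begin{proof}
Local minimizers are C-stationary, so Theorem \ref{thm_upper} gives the upper bounds.

For the lower bounds, take the system \eqref{eq_GH}. By Lemma \ref{lem_pert}, we can compute $\pi$ with $\|\pi\|\le\delta_0/2$ such that MPEC-LICQ holds throughout $\Gamma(\pi)$. We minimize
\[
f(v)=s+s_0-t
\]
over $\Gamma(\pi)$. Let $v^0$ be the point with $t-s_0=-1$ on the $s_0$-ray of the line through $u^*$.

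Traverse $\Gamma_\Lambda$ by coming in along the ray at $t^-$, following the arc, and leaving along the ray at $t^+$. The objective strictly decreases on the first two parts and strictly increases on the third. So the instance is regular. By Lemma \ref{lem_curve}, the only C-stationary point on $\Gamma_\Lambda$ is the end of the arc at $t^+$, and it yields the sink of $\Lambda$. This proves (i) and the last statement. The additional solutions allowed in (T2) and (T3) yield solutions of \textsc{End} and \textsc{Unique}, respectively, by Lemma \ref{lem_dec}.
\end{proof}

Regularity can be replaced by a condition that is checked at the starting point alone.

\begin{theorem}\label{thm_total}
The following total search problem is complete for $\mathrm{PPADS}\cap\mathrm{PLS}$. Given any instance of \eqref{mpec} and a feasible point $v^0$ satisfying MPEC-LICQ, find a C-stationary point with its multipliers, or a branch on which $f$ is unbounded below. The same holds for M-stationary points.
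\end{theorem}

\begin{proof}
Hardness follows from Theorem \ref{thm_main}(i). For membership, perturb the instance as in Lemma \ref{lem_pert}. By MPEC-LICQ at $v^0$, a displacement of length at most $K\eta$ keeps the active functions at zero. For small $\eta$ the others stay positive, so we obtain a feasible point of the perturbed instance. Theorem \ref{thm_upper}(i) reduces to \textsc{Sink} the search for a local minimizer of that instance or a branch with objective unbounded below.

In the second case, the corresponding original branch is nonempty by Lemma \ref{lem_round}. It has the same recession cone, so $f$ is unbounded below on it. In the first case, Lemma \ref{lem_round} gives an originally feasible point at which all functions active at the local minimizer vanish. The gradients have not changed, so the multipliers of the local minimizer remain valid. By Lemma \ref{lem_curve}, in each pair one multiplier is zero or both are nonnegative. The point is therefore M-stationary.
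\end{proof}

Finding an approximate KKT point of a smooth function on a polytope lies in CLS \cite{GD}. Hence, unless PPADS$\,\cap\,$PLS $=$ CLS, no penalty or merit function reduces (T1) to that problem in polynomial time.

\subsection{Uniqueness along a segment}

We write $\LCP(q,M)$ for the system $0\le z\perp Mz+q\ge0$. Its right-hand side is $q$. For $\delta>0$, consider the following problem.
\begin{itemize}
\item[(LCP$_\delta$)] Given $M$ and $q$, find a solution of $\LCP(q,M)$, or find a vector $\tilde q$ within distance $\delta$ of the segment $[\one,q]$ together with two distinct solutions of $\LCP(\tilde q,M)$.
\end{itemize}
We call an answer of the second kind a \emph{collision}. If $\delta>1$, every vector is a positive multiple of one within distance $\delta$ of $\one$. A collision then exists if and only if $M$ is not a P-matrix \cite[Section 3.3]{CPS}, and (LCP$_\delta$) is the total form of the P-matrix LCP. We will classify all radii $\delta<1$, starting with the case of a variable radius.

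\begin{proposition}\label{prop_lcp}
With $\delta$ as part of the input, (LCP$_\delta$) is UEOPL-complete. The single-line problem reduces to its instances without collisions.
\end{proposition}

\begin{proof}
For membership, minimize $s+s_0-t$ over $(t,z,s,s_0)$ subject to
\[
0\le z\perp Mz+\one+t(q-\one)\ge0,\qquad0\le s\perp1-t\ge0,\qquad0\le s_0\perp t\ge0 .
\]
Perturb $H$ by Lemma \ref{lem_pert}, with $K\eta\le\min\{\delta,1/K\}$. The instance becomes regular. Setting $z=0$, $s=s_0=0$ and $t$ to its lower bound gives a feasible point. By Lemma \ref{lem_curve}, two distinct feasible points with equal objective values can be computed from any C-stationary point. So every solution of (T3) yields such a pair. If one of the two points has $s>0$, its part $z$ solves an LCP with right-hand side within $K\eta$ of $q$. Lemma \ref{lem_round} then gives a solution of $\LCP(q,M)$. Otherwise both points have the same $t$ and $s_0$, so their parts $z$ form a collision. Membership now follows from Theorem \ref{thm_main}(iii).

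For hardness, take $\pi$ and $v^0$ from the proof of Theorem \ref{thm_main}. Replace the variable $t$ by the parameter
\[
C=t+s-s_0 .
\]
For suitable $\bar M,\bar q,\bar p$ and every $\pi'$, the points of $\Gamma(\pi+\pi')$ with a given $C$ are exactly the solutions of $\LCP(\bar q+C\bar p+\pi',\bar M)$. At $v^0$ we have $C=-1$.

No pair is biactive at $v^0$. Indeed, at the base of its ray the last pair is biactive, hence no other pair is, and only $s_0$ changes along the ray. Also, $C$ is nonconstant along the ray. Thus $C$ and the active functions at $v^0$ form a coordinate system, which means that the complementary basis at $v^0$ is nonsingular. A principal pivot to this basis makes the right-hand side at $C=-1$, $\pi'=0$ positive, and a row scaling makes it $\one$. These operations map solutions bijectively to solutions and act on right-hand sides by an invertible matrix $D$. Let $M$ be the resulting LCP matrix, let $q=D(\bar q+(N+1)\bar p)$, and choose $\delta\le\delta_0/(2\|D^{-1}\|)$.

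A solution of $\LCP(q,M)$ has $C=N+1>t$, and therefore $s>0$. A collision gives two distinct points with the same $C$ in one set $\Gamma(\pi+\pi')$, where $\|\pi+\pi'\|\le\delta_0$. In both cases Lemma \ref{lem_dec} yields a solution of \textsc{Unique}. If there is only one line, $C$ strictly increases along the whole of the only curve, so there is no collision.
\end{proof}

\begin{theorem}\label{thm_lcp}
For every fixed rational $\delta\in(0,1)$, the problem (LCP$_\delta$) is UEOPL-complete. The single-line problem reduces to its instances without collisions.
\end{theorem}

\begin{proof}
By Proposition \ref{prop_lcp}, it suffices to reduce an instance $(M,q)$ with an arbitrary radius $\delta'\le1$ to one with radius $\delta$, so that collisions yield collisions. We add four scalar variables $a,b,c,e$. For large numbers $R$ and $Q$ of polynomial size, put $A=Q(a-b)$ and $T=Qb-c$. The new LCP, with right-hand side $r=(r_a,r_b,r_c,r_e,r_z)$, is
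\begin{gather*}
0\le a\perp a+r_a\ge0,\qquad0\le b\perp b-a+r_b\ge0,\qquad0\le c\perp c-Qb+A+r_c\ge0,\\
0\le e\perp e-R(\one^\top z-RT)+r_e\ge0,\\
0\le z\perp Mz+(A+e)\one+T(q-\one)+r_z\ge0 .
\end{gather*}
Its target has $r_a=-3$ and all other entries equal to $1$. If $r$ is within $\delta$ of the segment from $\one$ to the target, all its entries except $r_a$ lie in $[1-\delta,1+\delta]$. The values $a,b,c$ are determined by $r$, and $e$ is determined by $r$ and $z$. Moreover,
\[
A=Q\min\{a,r_b\}\ge0,\qquad T=\min\{Qb,A+r_c\}\ge0 .
\]

Suppose that $b=0$. Then $T=0$ and $e\ge[R\one^\top z-2]_+\ge\frac{1-\delta}4(R\one^\top z-2)$. For $R\ge4\max|M_{ij}|/(1-\delta)$, the expression paired with $z$ is positive. So $z=0$, and $r$ has no collision.

Suppose that $b>0$. Then $A\ge Q(1-\delta)$, and $\tilde z=z/(A+e)$ solves $\LCP(\tilde q,M)$, where
\[
\tilde q=\one+t(q-\one)+\frac{r_z}{A+e},\qquad t=\frac T{A+e}\in\Bigl[0,\,1+\frac2A\Bigr].
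\]
For large $Q$, the vector $\tilde q$ is within $\delta'$ of $[\one,q]$.

If $e>0$, then $\one^\top\tilde z>Rt\ge0$, and we find a second solution of $\LCP(\tilde q,M)$ as follows. When $t\|q-\one\|\le1$, we have $\tilde q>0$ and take the zero solution. Otherwise $\one^\top\tilde z>R/\|q-\one\|$. Consider the polyhedron of solutions that satisfy the same complementary equations as $\tilde z$. Its vertices have norm at most $K$, independently of $R$ and $Q$, because $\|\tilde q\|\le\|q\|+2$. For large $R$, any vertex is a second solution.

It remains to treat answers in which $e=0$. Two solutions for the same $r$ then have the same $\tilde q$ and different $\tilde z$, and so give a collision. A solution at the target has $A=Q$ and $T=Q+1$, so $\|\tilde q-q\|\le(\|q-\one\|+1)/Q$. For large $Q$, Lemma \ref{lem_round} turns it into a solution of $\LCP(q,M)$.
\end{proof}

The matrices constructed here need not be P-matrices, so the theorem does not prove the conjecture of \cite{FGMS}. It shows that this conjecture, for the present total form, is equivalent to a reduction from radius $1/2$ to radius $2$.

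\section{Solving Subproblem (NLP$_\epsilon$)}

In this section, we return to the smoothing method of \cite{WLZ}. With $\phi_\epsilon(a,b)=a+b-\sqrt{a^2+b^2+\epsilon^2}$, its subproblem is
\begin{equation}\label{nlp}\tag{NLP$_\epsilon$}
\min f(v)\quad\hbox{s.t.}\quad\Phi_\epsilon(v):=\bigl(\phi_\epsilon(G_i(v),H_i(v))\bigr)_{i=1}^m=0 .
\end{equation}
The constraints say that $G_i,H_i>0$ and $G_iH_i=\epsilon^2/2$. The damped Newton method is applied to the KKT residual
\[
F_\epsilon(v,\lambda)=\bigl(\nabla f-J\Phi_\epsilon(v)^\top\lambda,\ -\Phi_\epsilon(v)\bigr).
\]

\subsection{Linear independence and approximate KKT points}

\begin{theorem}\label{thm_nlp}
For a regular instance and $0<\epsilon\le1/K$, the following hold.
\begin{itemize}
\item[(i)] LICQ holds at every feasible point of \eqref{nlp}.
\item[(ii)] If $\|F_\epsilon(v,\lambda)\|\le\epsilon$, then there is a C-stationary point within $K\sqrt\epsilon$ of $v$. For rational data, it can be computed in polynomial time.
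\item[(iii)] From a local minimizer of \eqref{mpec}, one can compute in polynomial time a pair with $\|F_\epsilon(v,\lambda)\|\le\epsilon$.
\end{itemize}
Consequently, given a regular instance, a feasible point and such an $\epsilon$, finding a pair with $\|F_\epsilon(v,\lambda)\|\le\epsilon$ is complete for $\mathrm{PPADS}\cap\mathrm{PLS}$.
\end{theorem}

\begin{proof}
We begin with (ii). We have $|\phi_\epsilon-\phi_0|\le\epsilon$ and $|\phi_0(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$ \cite{Tseng}. Hence $|\min\{G_i(v),H_i(v)\}|\le4\epsilon$ for every $i$. Call a constraint function \emph{small} if its value at $v$ is at most $\sqrt\epsilon$. By Lemma \ref{lem_round}, the small functions are active at a common feasible point, so their gradients are independent.

Let $w_i^G,w_i^H>0$ be the partial derivatives of $\phi_\epsilon$ at $(G_i(v),H_i(v))$, and set $\gamma_i=\lambda_iw_i^G$ and $\nu_i=\lambda_iw_i^H$. If $G_i$ is not small, then
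\[
w_i^G\le\frac{H_i^2+\epsilon^2}{2G_i^2}\le9\epsilon,\qquad w_i^H\ge1-4\sqrt\epsilon\ge\frac12,
\]
so $|\gamma_i|\le18\epsilon|\nu_i|$. The same holds with $G$ and $H$ exchanged. Let $\Theta$ be the largest absolute value of a multiplier of a small function. Independence of the gradients and the bound on the residual give $\Theta\le K(1+\epsilon\Theta)$. For small $\epsilon$, it follows that $\Theta\le2K$ and that all other multipliers have absolute value at most $\sqrt\epsilon$.

Now consider the following linear system in $(v,\gamma,\nu)$. The stationarity equation holds, the small functions vanish, the other functions are nonnegative and have zero multipliers, and $\gamma_i,\nu_i$ both have the weak sign of $\lambda_i$. Our point violates this system by at most $\sqrt\epsilon$, and every exact solution is C-stationary. Lemma \ref{lem_round} gives (ii).

For (i), let $v$ be feasible with $J\Phi_\epsilon(v)^\top\lambda=0$. The same argument gives $\Theta\le K\epsilon\Theta$, so $\Theta=0$. Every pair contains a small function, and hence $\lambda=0$.

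For (iii), suppose first that $f$ is constant on a branch through the minimizer. Take a point $v$ of polynomial size in its relative interior, and let $\lambda_j$ be the multiplier of the active function in pair $j$. Inactive functions are at least $1/K$, so $\|F_\epsilon(v,\lambda)\|\le K\epsilon^2$.

Otherwise the minimizer has a biactive pair $i$ with $\gamma_i,\nu_i>0$. Keep the other active functions at zero, choose their $\lambda_j$ as before, and set
\[
G_i(v)=\nu_i\vartheta,\qquad H_i(v)=\gamma_i\vartheta,\qquad\lambda_i=\gamma_i+\nu_i,\qquad\vartheta=\epsilon/\sqrt{2\gamma_i\nu_i}.
\]
Then $\phi_\epsilon(G_i,H_i)=0$, $\lambda_iw_i^G=\gamma_i$ and $\lambda_iw_i^H=\nu_i$. The other pairs again contribute at most $K\epsilon^2$. Replacing $\vartheta$ by a rational number with relative error at most $\epsilon^2$ preserves the bound $K\epsilon^2\le\epsilon$. The last statement follows from Theorem \ref{thm_main}(i).
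\end{proof}

\subsection{The second order condition}

\begin{theorem}\label{thm_sosc}
Suppose that a regular instance has exactly one C-stationary point $v^*$. For all sufficiently small $\epsilon>0$, problem \eqref{nlp} has exactly one KKT point, and the second order sufficient condition holds there.
\end{theorem}

\begin{proof}
The minimum of $f$ is attained, necessarily at $v^*$. By Lemma \ref{lem_curve}, $v^*$ has a biactive pair with multipliers $\gamma,\nu>0$. Use the active functions as coordinates $(a,b,c)$, where $a,b$ form this pair and $c\in\R^{m-1}$. By Theorem \ref{thm_nlp}(ii), all KKT points tend to $v^*$ as $\epsilon\to0$, so we may work in a small fixed box around $v^*$.

Put $\xi=\epsilon^2/2$. The other pairs read $c_j\bar c_j(a,b,c)=\xi$, where $\bar c_j$ is positive at $v^*$. By the implicit function theorem, they define $c$ as a smooth function of $(a,b,\xi)$ that vanishes for $\xi=0$. On the feasible set we thus have
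\[
f=f(v^*)+\gamma a+\nu b+\xi\,\psi(a,b,\xi),\qquad a=\sqrt\xi\,e^\tau,\quad b=\sqrt\xi\,e^{-\tau},
\]
with $\psi$ smooth. Uniformly in the box,
\[
\frac{df}{d\tau}=\gamma a-\nu b+O(\xi)(a+b),\qquad\frac{d^2f}{d\tau^2}=\gamma a+\nu b+O(\xi)(a+b).
\]
For small $\xi$, the second derivative is positive and the first changes sign. So there is exactly one critical point, which by LICQ is the only KKT point. There, $d^2f/d\tau^2$ is the Hessian of the Lagrangian evaluated on a vector spanning the critical cone.
\end{proof}

In summary, the instances built from a single line satisfy MPEC-LICQ everywhere. For small $\epsilon$, their subproblems satisfy LICQ and have a unique KKT point, at which the second order sufficient condition holds. These are the properties behind the convergence results in \cite[Theorems 3.1 and 5.8]{WLZ}. Nevertheless, any method that reaches $\|F_\epsilon\|\le\epsilon$ on these instances in time polynomial in $L$ and $\log(1/\epsilon)$ solves the single-line problem in polynomial time.

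\section{Conclusion}

We have shown that, under MPEC-LICQ, affine MPECs with one degree of freedom and potential graphs can simulate each other in polynomial time. As a result, finding a stationary point from a feasible start is complete for PPADS$\,\cap\,$PLS, both before and after smoothing. The same construction shows that the LCP with uniqueness near a segment is complete for UEOPL. These are worst-case results for the class \eqref{mpec}, and our hard instances do not come from SVC, whose lower level is convex. They show that, unless the single-line problem is easy, a polynomial bound for a smoothing Newton method must use structure beyond constraint qualifications and second order conditions.

\end{document}
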